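\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,titlesec,hyperref}
\titleformat{\subsubsection}[runin]{\normalfont\normalsize\bfseries}{\thesubsubsection}{1em}{}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}
\title{On Repeated Extrapolation and the Limits of\\ One-Vector Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear first-order method that stores a single vector can do two things to it: add a multiple of the gradient, or rescale it. Gradient steps alone attain the silver rate $O(1/N^p)$, $p=\log_2(1+\sqrt2)$, in smooth convex minimization. Luner and Grimmer showed that one final rescaling, their simple extrapolation, strictly improves constant-stepsize gradient descent at no cost in memory. We consider rescaling at every iteration. For any predetermined nonnegative stepsizes, any extrapolation factors, and any rule for choosing the reported point, we prove a worst-case objective gap of at least $1/N^{p+o(1)}$. So the optimal exponent of this class is exactly $p$. The bound persists when factors below one are mixed in, as in anchoring, weight decay, and dual averaging, provided the first gradient retains weight $\exp(-N^{o(1)})$. With no condition on the positive factors and with stepsizes up to $N^{5/2}$, it holds for the last iterate as soon as a single gradient may carry an error of size $\exp(-N^{o(1)})$. In these senses, the second vector stored by momentum methods is necessary.
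\end{abstract}

\section{Introduction}
Acceleration in smooth convex optimization has traditionally been paid for with memory. Nesterov's method~\cite{Nes} converges at the optimal rate $O(1/N^2)$ but carries two vectors between iterations, where gradient descent carries one. Two improvements are known that need no second vector. The first is to take long steps: the silver stepsizes of Altschuler and Parrilo~\cite{AP} give the rate $O(1/N^p)$, where
\[
\rho=1+\sqrt2,\qquad p=\log_2\rho\approx1.2716 .
\]
The second is the \emph{simple extrapolation} of Luner and Grimmer~\cite{LG}, which reports $x_0+c(x_N-x_0)$ for some $c>1$. When $x_0$ is the origin, this is a multiplication in place. They proved that it strictly improves gradient descent with short constant steps, found numerically that it also improves the silver schedule, and proposed it for problems in which only one vector fits in memory.

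Nothing about memory confines this operation to the end of the run. For a convex $f$ with $L$-Lipschitz gradient, one may just as well iterate
\begin{equation}\label{eq:method}
x_{k+1}=x_0+c_k\Big(x_k-\frac{h_k}{L}\nabla f(x_k)-x_0\Big),\qquad k=0,\dots,N-1,
\end{equation}
with predetermined stepsizes $h_k\ge0$ and factors $c_k>0$. When $c_k>1$, each gradient is evaluated at a point pushed ahead along the accumulated displacement, much as in a momentum method. This leads to our first question:
\begin{quote}
\emph{Can extrapolating at every iteration, tuned jointly with the stepsizes, reach Nesterov's rate, or at least improve on the silver exponent?}
\end{quote}
The answer to both parts is no; see Theorem~\ref{thm:intro1}.

Factors below one are equally free. They give weight decay and Halpern's anchoring~\cite{Hal}, and general positive factors give dual averaging~\cite{NesDA} with arbitrary weights and scalings. Indeed, every recursion $z_{k+1}=\alpha_kz_k-\beta_k\nabla f(a_kz_k)$ with $z_0=0$, $\alpha_k,a_k>0$, and $\beta_k\ge0$ takes the form~\eqref{eq:method} in the variable $x_k=a_kz_k$. We therefore call~\eqref{eq:method} a \emph{one-vector method}. Such a method can probe far beyond its current position or retreat toward its start. Our second question is:
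\begin{quote}
\emph{Can any one-vector method improve on the silver exponent?}
\end{quote}
Theorem~\ref{thm:intro2} shows that such a method would have to forget its first gradient almost completely. If its stepsizes are at most $N^{5/2}$, it would also lose its guarantee under a superpolynomially small perturbation.

The closest earlier work concerns $c_k\equiv1$. For that case, Ma and Chen~\cite{MC} gave the first fixed-horizon lower bound beyond $\Omega(1/N^2)$, by letting selected long steps, now called checkpoints, move the trajectory into new directions. Jung, Cho, and Yun~\cite{JCY} improved the exponent with sums of local Huber functions. Ye and Liu~\cite{YL} reached $1/N^{p+o(1)}$ by bending the gradient along an off-center circular arc before each checkpoint. Jeong and Hong~\cite{JH} obtained the sharp order $1/N^p$, even for real stepsizes. Outside of gradient descent, Ma and Zhang~\cite{MZ} gave a lower bound for the heavy-ball method, Liu~\cite{Liu} showed that periodic extrapolation along recent displacements improves the constant in the $O(1/N)$ rate, and Vernimmen et al.~\cite{VGGT} computed the memory needed to implement a given method. We know of no earlier bound beyond the classical $\Omega(1/N^2)$~\cite{NY} for the class~\eqref{eq:method}.

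The hard instances for gradient descent do not carry over. Those of~\cite{JCY,YL} place kinks at fixed thresholds that the iterate must reach at exactly the right time, and a single rescaling moves the iterate across them. We instead build an instance in which the regions of activity are cones with apex $x_0$. Its thresholds are supplied by coordinates that the method itself has accumulated, so they are rescaled along with the iterate.

\subsection{Our Contributions}
Let $\mathfrak F_{L,D}$ be the set of pairs $(x_0,f)$, in any finite dimension, with $f$ convex and $L$-smooth and $x_0$ within distance $D$ of a minimizer. An \emph{output rule} is any deterministic map from the record $(x_k,f(x_k),\nabla f(x_k))_{k\le N}$ to a point $\hat x$. This includes all averaging and linear extrapolation, as well as nonlinear postprocessing. Below, $C_\eta$ depends only on $\eta$.

\begin{theorem}[Repeated Extrapolation Has the Silver Exponent]\label{thm:intro1}
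Let $\eta>0$. For every $N\ge1$, all $h_k\ge0$, all $c_k\ge1$, and every output rule,
\[
\sup_{(x_0,f)\in\mathfrak F_{L,D}} f(\hat x)-\inf f\ \ge\ \frac{LD^2}{C_\eta N^{p+\eta}} .
\]
\end{theorem}

The silver schedule, padded with zero steps, belongs to this class and attains $O(LD^2/N^p)$~\cite{AP}. Hence the exponent cannot be improved.

\begin{theorem}[The Silver Barrier for One-Vector Methods]\label{thm:intro2}
Let $\eta>0$ and $N\ge1$, and consider any $h_k\ge0$ and $c_k>0$.
\begin{enumerate}
\item[(i)] Suppose $h_0c_0\cdots c_{k-1}\ge\omega$ for $k=1,\dots,N$, where $\omega\in(0,1]$. Then every output rule has
\[
\sup_{(x_0,f)\in\mathfrak F_{L,D}} f(\hat x)-\inf f\ \ge\ \frac{LD^2}{C_\eta N^{p+\eta}\log^3(2/\omega)} .
\]
\item[(ii)] Suppose instead that every $h_k\le N^{5/2}$, and let $\delta\in(0,1]$. There are an instance in $\mathfrak F_{L,D}$ and a perturbation of at most one gradient, of norm at most $\delta LD$, for which
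\[
f(x_N)-\inf f\ \ge\ \frac{LD^2}{C_\eta N^{p+\eta}\log^3(2/\delta)} .
\]
\end{enumerate}
\end{theorem}

The product in (i) is the weight of the first gradient in $x_k$. For example, it equals $h_0/(k+1)$ under Halpern's factors $c_k=(k+1)/(k+2)$. By (i), a rate $O(1/N^{p+\eta})$ requires this weight to fall to $\exp(-\Omega(N^{\eta/4}))$. For comparison with (ii), Nesterov's method keeps its $O(1/N^2)$ rate under one gradient error of norm $LD/N$~\cite{SLB}. So for $\delta=N^{-r}$ with any fixed $r\ge1$, two vectors are polynomially faster than one.

\begin{remark}[Scope]
Predetermined coefficients are essential, since adaptive and randomized stepsizes have recently been shown to beat the silver exponent~\cite{Div,Rand}. We do not treat negative coefficients, and we do not remove the factor $N^\eta$. We also leave open whether the hypothesis of (i) can be dropped when gradients are exact.
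\end{remark}

\paragraph{Outline.} Section~\ref{sec:prelim} rewrites~\eqref{eq:method} in dual averaging form. Section~\ref{sec:amp} cuts any run into blocks, each of which can be made to multiply an error by $16$. Section~\ref{sec:few} shows that a run with few blocks makes little progress. Section~\ref{sec:main} combines these alternatives. A combinatorial estimate is deferred to the appendix.

\section{Preliminaries and the Dual Averaging Form}\label{sec:prelim}
By translation and scaling, take $x_0=0$ and $L=D=1$. Replacing $f$ by $s^2f(\cdot/s)$ preserves smoothness, multiplies the iterates and minimizers by $s$, and multiplies objective gaps by $s^2$. On a sum of functions of separate groups of variables, the method runs separately on each group.

We use the interpolation theorem that underlies performance estimation~\cite{DT,THG}. Finitely many triples $(x_i,g_i,f_i)$ are the points, gradients, and values of some $L$-smooth convex function if and only if
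\begin{equation}\label{eq:interp}
f_i\ge f_j+\ip{g_j}{x_i-x_j}+\frac1{2L}\|g_i-g_j\|^2\qquad\text{for all }i,j .
\end{equation}

Define $\sigma_k=1/(c_0\cdots c_{k-1})$, $z_k=\sigma_kx_k$, and $\lambda_k=\sigma_kh_k$, with $\sigma_0=1$ and $\lambda_N=0$. Then~\eqref{eq:method} becomes
\begin{equation}\label{eq:da}
z_{k+1}=z_k-\lambda_k\nabla f(x_k),\qquad x_k=z_k/\sigma_k .
\end{equation}
We call $\lambda_k$ the \emph{mass} of step $k$ and set
\[
Z_k=\sum_{i<k}\lambda_i,\qquad \Sigma_k=\max_{i\le k}\min\{\lambda_i,\sigma_i\} .
\]
The nondecreasing quantity $\Sigma_k$ is the unit in which we measure mass. For gradient descent, it equals one once a step of length at least one has been taken.

Throughout, fix $q\in[3/4,1/p)$, so that $\rho^q<2$, together with the constants
\begin{equation}\label{eq:const}
\eps=\min\Big\{\frac1{100},\frac{2\rho^q-\rho^{2q}}{12}\Big\},\qquad a=\frac{24e^{4/\eps}}{\eps},\qquad\kappa=1+11\eps .
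\end{equation}
We write $t_+=\max\{t,0\}$, and $O_q(\cdot)$ hides constants depending only on $q$. For $\gamma>0$, define the one-sided Huber function
\[
\psi_\gamma(t)=\max_{0\le g\le\gamma}\,(gt-6g^2),\qquad \psi_\gamma'(t)=\min\{\gamma,t_+/12\} .
\]
It vanishes for $t\le0$ and satisfies $\psi_\gamma(t)\ge\gamma t/2$ for $t\ge12\gamma$.

\section{Long Steps Amplify Errors Under Any Rescaling}\label{sec:amp}
\subsection{Chains of Checkpoints and Their Gains}
A \emph{chain from $t_0$} is a sequence $t_0<t_1<\dots<t_n<N$ whose \emph{checkpoints} $t_1,\dots,t_n$ satisfy $h_{t_i}\ge a$. Its \emph{gain} is
\begin{equation}\label{eq:gain}
\Gamma=\prod_{i=1}^n\frac{\lambda_{t_i}}{\kappa\big(s_i+a\sqrt{\lambda_{t_i}\sigma_{t_i}}\big)},\qquad s_i=\sum_{t_{i-1}<k<t_i}\lambda_k .
\end{equation}
Gains multiply when chains are concatenated. The next theorem realizes any gain on a smooth convex function. Its key feature is that the scalings $\sigma_k$ between checkpoints are arbitrary and do not enter the bound.

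\begin{theorem}\label{thm:chain}
Consider a chain $t_0<\dots<t_n$ with gain $\Gamma$, an index $K\in(t_n,N]$, and $R>0$. There are a $\frac12$-smooth convex $f\ge0$ with $f(0)=0$ and a unit vector $e$ such that~\eqref{eq:da}, started from $z_{t_0+1}=-Re$, has $\ip{e}{x_k}\le0$ for $t_0<k\le K$ and
\begin{equation}\label{eq:chainbound}
f(x_K)\ge\frac{\Gamma^2R^2}{32\,\sigma_K\,(Z_K-Z_{t_n+1}+12\sigma_K)} .
\end{equation}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:chain}}
We call the indices in $(t_{i-1},t_i]$ \emph{stage $i$}, and those in $(t_n,K]$ stage $n+1$. The objective is a sum of planar pieces, one for each stage. The off-center arc and the backward construction of the trajectory are ideas of Ye and Liu~\cite{YL}. Here they are adapted to arbitrary $\sigma_k$, and the pieces are coupled without constant offsets.

\subsubsection{The Planar Piece.}
Let $\alpha=\arcsin\eps$ and $\Theta=\pi/2+\alpha$. For $\phi,\phi_0\in[\alpha,\Theta]$ and $r=(u,v)\in\R^2$, define
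\[
G(\phi)=(\cos\phi+\eps,\ \sin\phi-\eps)\in[0,1+\eps]\times[0,1],\qquad F_{\phi_0}(r)=\max_{\phi_0\le\phi\le\Theta}\ip{G(\phi)}{r} .
\]
The function $F=F_{\phi_0}$ equals $\|r\|+\eps(u-v)$ on the sector $\phi_0\le\arg r\le\Theta$ and is linear on each side of it. It is continuously differentiable off the ray opposite the sector's bisector. On that ray, $F\le(2\eps-1/\sqrt2)\|r\|$, which is negative except at the origin. Hence $\psi_\gamma\circ F$ is convex, continuously differentiable, and piecewise twice differentiable. Its Hessian has norm at most $\frac1{12}(\|\nabla F\|^2+F_+/\|r\|)\le\frac14$, so it is $\frac14$-smooth.

On the cone $\mathcal S=\{(u,v):v>0,\ u\ge-v\tan\alpha\}$ we have $\nabla F_\alpha(r)=G(\max\{\arg r,\alpha\})$. Define on $\mathcal S$ the continuous vector field
\[
X_k(r)=\min\Big\{1,\frac{F_\alpha(r)_+}{12\sigma_k}\Big\}\nabla F_\alpha(r) .
\]
The gradient of $\psi_\gamma\circ F_\alpha$ at $\gamma r/\sigma_k$ is $\gamma X_k(r)$.

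\subsubsection{The Trajectory of One Stage.}
Fix $i\le n$ and write $t=t_i$. We construct points $r_k=(u_k,v_k)\in\mathcal S$ for $t_{i-1}<k\le t$ such that
\[
r_{k+1}=r_k-\lambda_kX_k(r_k)\quad(k<t),\qquad r_t=24\sigma_t(-\tan\alpha,1) .
\]
Given $r_{k+1}\in\mathcal S$, the map $r\mapsto r_{k+1}+\lambda_kX_k(r)$ sends the square $r_{k+1}+[0,2\lambda_k]^2\subset\mathcal S$ into itself. Brouwer's theorem gives a fixed point, which we take as $r_k$. Since $F_\alpha(r_t)\ge12\sigma_t$, the field at the checkpoint is $X_t(r_t)=(0,\cos\alpha-\eps)$.

Let $\bar r_i=(\bar u_i,\bar v_i)$ be the first point $r_{t_{i-1}+1}$. We claim
\begin{equation}\label{eq:start}
0<\bar v_i\le\eps a\sigma_t,\qquad-\bar v_i\le\bar u_i\le(1+\eps)s_i .
\end{equation}
Only the upper bound on $\bar v_i$ needs an argument. Put $S_k=u_k+v_k$ and $\chi_k=v_k/S_k\in(0,2]$, an increasing function of $\arg r_k$. If $\arg r_k\le\alpha$, then $v_{k+1}=v_k$ and $\chi_{k+1}\ge\chi_k$. Otherwise $r_{k+1}=r_k-\theta\big(r_k/\|r_k\|+(\eps,-\eps)\big)$ for some $\theta\ge0$. Direct computation then gives
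\[
\chi_{k+1}-\chi_k=\eps\theta/S_{k+1},\qquad S_k-S_{k+1}\le2\theta ,
\]
so $v_k/v_{k+1}\le S_k/S_{k+1}\le1+2(\chi_{k+1}-\chi_k)/\eps$. Multiplying over $k$ yields $\bar v_i\le e^{4/\eps}v_t=\eps a\sigma_t$.

We have also shown that $\arg r_k$ is nondecreasing. Let $F^i=F_{\phi_0}$ with $\phi_0=\max\{\alpha,\arg\bar r_i\}$. Then $F^i$ and $F_\alpha$ have the same values and gradients along the trajectory. Moreover,
\begin{equation}\label{eq:acute}
\ip{G(\phi)}{\bar r_i}\ge0\qquad\text{for all }\phi\in[\phi_0,\Theta] .
\end{equation}
Indeed, if $\bar u_i\ge0$, both vectors are nonnegative. Otherwise $0\le\phi-\arg\bar r_i\le\alpha$, and the inner product is at least $(\cos\alpha-2\eps)\|\bar r_i\|$.

\subsubsection{Choice of Amplitudes.}
Set $R_1=\bar V_0=R$ and $\mu_0=0$. For $i=1,\dots,n$, define
\begin{align*}
\ell_i&=(1+7\eps)\big(s_i+a\sqrt{\lambda_{t_i}\sigma_{t_i}}\big), &\gamma_i&=R_i/\ell_i, & d_i&=(d_i^u,d_i^v)=\bar r_i/\ell_i,\\
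R_{i+1}&=\gamma_i\big((\cos\alpha-\eps)\lambda_{t_i}-24\sigma_{t_i}\big), &\bar V_i&=\gamma_i\bar v_i+R_{i+1}, &\mu_i&=\gamma_i\bar v_i/\bar V_{i-1} .
\end{align*}
Because $h_{t_i}\ge a$, we have $R_{i+1}\ge(1-3\eps)\gamma_i\lambda_{t_i}$. Since $1+7\eps\le\kappa(1-3\eps)$, it follows that $R_{n+1}\ge\Gamma R$. From~\eqref{eq:start} and $\bar V_{i-1}\ge R_i$,
\begin{equation}\label{eq:small}
|d_i^u|\le1-5\eps,\qquad0\le\mu_i\le d_i^v\le\eps/\sqrt{h_{t_i}}\le\eps .
\end{equation}
For the last stage, let $s_{n+1}=Z_K-Z_{t_n+1}$ and
\[
F^{n+1}(u,v)=u,\qquad d_{n+1}=(\tfrac12,0),\qquad\gamma_{n+1}=\frac{R_{n+1}}{4(s_{n+1}+12\sigma_K)} .
\]

\subsubsection{Coupling the Stages.}
We seek unit vectors $\bv_0$ and $\bu_i,\bv_i$, $1\le i\le n+1$, with
\[
\big(\ip{\bu_i}{\bv_{i-1}},\ip{\bv_i}{\bv_{i-1}}\big)=-d_i,\qquad
\big(\ip{\bu_i}{\bv_{i-2}},\ip{\bv_i}{\bv_{i-2}}\big)=\mu_{i-1}d_i\quad(i\ge2),
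\]
and with all other pairs orthogonal. By~\eqref{eq:small}, the absolute off-diagonal entries of this Gram matrix sum to at most $(1-5\eps)(1+\eps)<1$ in the row of $\bu_i$. They sum to at most $(1-4\eps)+\eps+2\eps<1$ in the row of $\bv_i$. The eigenvalues therefore lie in $(0,2)$. So the vectors exist, and
\[
f(x)=\sum_{i=1}^{n+1}\psi_{\gamma_i}\Big(F^i\big(\ip{\bu_i}{x},\ip{\bv_i}{x}\big)\Big)
\]
is $\frac12$-smooth, convex, nonnegative, and zero at the origin. Take $e=\bv_0$.

\subsubsection{Verification of the Trajectory.}
Write the current state as $z=-V_0\bv_0-\sum_{i\ge1}(U_i\bu_i+V_i\bv_i)$, where $V_0=R$ at all times. Let $C_i=\ip{d_i}{(U_i,V_i)}$. Reading out-of-range terms as zero, the planar coordinates of piece $l$ are
\begin{equation}\label{eq:coords}
\big(\ip{\bu_l}{z},\ip{\bv_l}{z}\big)=\xi_ld_l-(U_l,V_l)+(0,\ C_{l+1}-\mu_{l+1}C_{l+2}),\qquad\xi_l:=V_{l-1}-\mu_{l-1}V_{l-2} .
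\end{equation}
We claim that the state evolves as follows.
\begin{itemize}
\item The pair $(U_i,V_i)$ starts at zero and changes only at the steps of stage $i$.
\item At each index $k$ of a stage $i\le n$, it equals $\gamma_i(\bar r_i-r_k)$. The checkpoint step then leaves $U_i$ fixed and raises $V_i$ to $\bar V_i$.
\item In the last stage, $V_{n+1}=0$ and $0\le U_{n+1}\le\gamma_{n+1}s_{n+1}\le R_{n+1}/4$.
\end{itemize}
Every such state satisfies $0\le C_i\le R_i$. This is clear for $i=n+1$. For $i\le n$, nonnegativity follows from~\eqref{eq:acute}, while~\eqref{eq:start} and~\eqref{eq:small} give
\[
C_i\le\gamma_i\big((1+\eps)s_i+d_i^v(\bar v_i+\lambda_{t_i})\big)\le\gamma_i\ell_i=R_i .
\]

Suppose inductively that the description holds at an index $k$ of stage $i$. We evaluate~\eqref{eq:coords} for each piece.

\emph{Later pieces.} If $i\le n$, then $\xi_{i+1}=V_i-\gamma_i\bar v_i=-\gamma_iv_k\le0$ and $\xi_{i+2}=-\mu_{i+1}V_i\le0$, and $\xi_l=0$ for larger $l$. For $l>i$ the coordinates are $\xi_ld_l$, so $F^l\le0$. This follows from~\eqref{eq:acute} for $l\le n$ and is immediate for $l=n+1$.

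\emph{Earlier pieces.} For $l<i$ we have $\xi_l=R_l$, so $\xi_ld_l=\gamma_l\bar r_l$. The coordinates are
\[
\big(-24\gamma_l\sigma_{t_l}\tan\alpha,\ \ -R_{l+1}+C_{l+1}-\mu_{l+1}C_{l+2}\big) .
\]
Both are nonpositive, so again $F^l\le0$.

\emph{The current piece.} Dividing $z_k$ by $\sigma_k$ does not change these signs. Thus only piece $i$ contributes to $\nabla f(x_k)$, whatever the value of $\sigma_k$. For $i\le n$, its coordinates are $\gamma_ir_k$, so step $k$ adds $\gamma_i\lambda_kX_k(r_k)$ to $(U_i,V_i)$. For $i=n+1$, the step adds a number in $[0,\gamma_{n+1}\lambda_k]$ to $U_{n+1}$. This completes the induction.

Finally, $\ip{e}{z_k}=-R_1+C_1-\mu_1C_2\le0$. Also
\[
\ip{\bu_{n+1}}{z_K}=R_{n+1}/2-U_{n+1}\ge R_{n+1}/4\ge12\sigma_K\gamma_{n+1} .
\]
Hence $f(x_K)\ge\gamma_{n+1}R_{n+1}/(8\sigma_K)$, which gives~\eqref{eq:chainbound}.\qed

\subsection{Every Run Splits into Amplifying Blocks}
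The silver exponent enters only through the following lemma, proved in Appendix~\ref{app:count}.

\begin{lemma}\label{lem:count}
There is a number $M=O_q(N^{1/q})$, depending only on $q$ and $N$, with $M\ge100a^2N^{5/4}$ and the following property. If $0\le t_0<k<N$ and
\[
M\Sigma_k<Z_{k+1}-Z_{t_0+1}\le101M\Sigma_k ,
\]
then some chain from $t_0$ has gain at least $16$, with all its checkpoints $t$ satisfying $t\le k$ and $\lambda_t\ge a\Sigma_k$.
\end{lemma}

\begin{proposition}\label{prop:blocks}
For any $\tau_0\in\{0,\dots,N-1\}$, there are $n\ge0$ and indices $\tau_0<\dots<\tau_n<\tau_{n+1}=N$ such that:
\begin{enumerate}
\item[(a)] If $\tau_{i-1}<k\le\tau_i$ and $1\le i\le n+1$, then $Z_k-Z_{\tau_{i-1}+1}\le M\Sigma_k$.
\item[(b)] For $1\le i\le n$, we have $\lambda_{\tau_i}\ge\Sigma_{\tau_i}$, and some chain from $\tau_{i-1}$ ending at $\tau_i$ has gain $\Gamma_i\ge16$.
\item[(c)] If every $h_k\le N^{5/2}$, and $Z_k>102M\Sigma_k$ for all $\tau_0<k<N$, then also $\Gamma_i\ge8Z_{\tau_i+1}/Z_{\tau_{i-1}+1}$.
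\end{enumerate}
\end{proposition}
\begin{proof}
Given $\tau_{i-1}$, put $j=\tau_{i-1}+1$. Let $k\in[j,N)$ be the first index with $Z_{k+1}-Z_j>M\Sigma_k$. If there is none, stop with $\tau_i=N$. Otherwise we will choose $\tau_i\le k$. In both cases (a) holds. When $k$ exists, put $s=Z_k-Z_j\le M\Sigma_k$ and $y=\lambda_k/(M\Sigma_k)$.

If $y\le100$, apply Lemma~\ref{lem:count} and let $\tau_i$ be the last checkpoint of the resulting chain. If $y>100$, then $\lambda_k>\Sigma_k$ forces $\sigma_k\le\Sigma_k$, and so $h_k\ge100M\ge10^4a^2$. Take $\tau_i=k$ as the only checkpoint. Then $1/\Gamma_i=\kappa(s/\lambda_k+a/\sqrt{h_k})\le1/16$. This proves (b).

Under the hypotheses of (c), $Z_j=Z_k-s>101M\Sigma_k$, so
\[
Z_{\tau_i+1}/Z_j\le1+(1+y)/101\le\max\{2,y/50\} .
\]
This settles the case $y\le100$. If $y>100$, then $a\sqrt{\lambda_k\sigma_k}=a\sigma_k\sqrt{h_k}\le M\Sigma_k$, and hence $\Gamma_i\ge y/(2\kappa)\ge8y/50$.
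\end{proof}

\section{A Few Exceptional Steps Cannot Make Progress}\label{sec:few}
Proposition~\ref{prop:blocks}(a) controls the mass of every step in a block except the last, which may be arbitrarily long. We now show that a few such steps do not help. The instance combines the classical max function~\cite{NY} with a tilted one-sided quadratic. Whenever the method shrinks its iterate too far, this quadratic pushes it back out in a direction along which the max function is large.

\begin{proposition}\label{prop:few}
Let $J$ be a set of fewer than $m$ indices and let $S\ge1$. Call $k\le N$ \emph{tame} if $\sum_{i<k,\,i\notin J}\lambda_i\le S\Sigma_k$, and suppose every index in $J$ is tame. Then some $(0,f)\in\mathfrak F_{1,1}$ with $\min f=0$ satisfies
\[
f(x_k)\ge\frac1{4096\,m^2S}\qquad\text{for every tame }k .
\]
\end{proposition}
\begin{proof}
Use coordinates $x^0,\dots,x^m$. Set $\beta=1/(2m^{3/2})$ and $\gamma=\beta/(64S)$. Define $\nu^0=1$ and $\nu^j=\beta(2m-j)$ for $j\ge1$, so that $\|\nu\|^2\le2$. With $\Delta=\{g\ge0:g^0=0,\ \sum_jg^j\le\gamma\}$, let
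\[
f(x)=\tfrac18\big(1-\ip{\nu}{x}\big)_+^2+\max_{g\in\Delta}\big(\ip{g}{x}-\|g\|^2\big) .
\]
Both terms are $\frac12$-smooth, convex, and nonnegative, and both vanish at $(1,0,\dots,0)$. The gradient $g_k$ of the second term at $x_k$ is the projection of $x_k/2$ onto $\Delta$. Therefore
\[
z_k=w_k\nu-\sum_{i<k}\lambda_ig_i,\qquad w_0=0,\qquad w_{k+1}=w_k+\tfrac{\lambda_k}4\big(1-\ip{\nu}{x_k}\big)_+ .
\]

Call $k$ \emph{inner} if $w_k\le\sigma_k/4$, and \emph{outer} otherwise. At an inner index, $\ip{\nu}{x_k}\le2w_k/\sigma_k\le1/2$. Hence $f(x_k)\ge1/32$ and $w_{k+1}\ge w_k+\lambda_k/8$. It follows that the inner steps before $k$ have total mass at most $8w_k$. It also follows that $w_{i+1}\ge\min\{\lambda_i,\sigma_i\}/8$ for every $i$, so $\Sigma_k\le8w_k$ when $k$ is outer.

Call the outer indices of $J$ \emph{exceptional}. If $k$ is outer and tame, the nonexceptional steps before $k$ have total mass at most $16Sw_k$. Together they lower each coordinate of $z_k$ by at most $16S\gamma w_k=\beta w_k/4$.

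We claim that at the $j$th exceptional index $k$, the vector $g_k$ is supported on coordinates $1,\dots,j$. By induction, no earlier exceptional step has changed coordinate $j$ through its $g_i$. So for $l>j$,
\[
x_k^j-x_k^l\ge\frac{3\beta w_k}{4\sigma_k}>\frac{3\beta}{16}>2\gamma .
\]
The projection has the form $g_k^l=(x_k^l/2-\theta)_+$ for $l\ge1$ and some $\theta\ge0$. Thus $g_k^l>0$ would force $g_k^j>\gamma$, which is impossible. This proves the claim.

In particular, $g_i^m=0$ at every exceptional index. At any outer tame $k$, we get $x_k^m\ge(\beta m-\beta/4)/4\ge\beta m/8$. Therefore $f(x_k)\ge\gamma x_k^m-\gamma^2\ge\gamma\beta m/16=1/(4096m^2S)$.
\end{proof}

\section{Rescaling Does Not Improve the Silver Exponent}\label{sec:main}
A run with few blocks is handled by Proposition~\ref{prop:few}. A run with many blocks amplifies any initial displacement exponentially, so it remains to supply that displacement. With exact gradients, the objective must supply it once and never again. The next condition makes this possible.

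\subsection{A Lower Bound for Every Iterate}
Let $A_k=Z_k/\sigma_k$, so that $A_0=0$ and $A_{k+1}=c_k(A_k+h_k)$. For $\omega\in(0,1]$ and $j<N$, say that the method is \emph{$\omega$-separated at $j$} if
\begin{equation}\label{eq:sep}
h_i\le1\ \ (i<j),\qquad\bar A:=\max_{i\le j}A_i\le1,\qquad Z_{j+1}/\sigma_k\ge\bar A+\omega\ \ (j<k\le N) .
\end{equation}

\begin{theorem}\label{thm:all}
If the method is $\omega$-separated at some $j$, then some $(0,f)\in\mathfrak F_{1,1}$ satisfies
\[
\min_{k\le N}f(x_k)-\inf f\ge\frac1{C_qN^{1/q}\log^3(2N/\omega)} ,
\]
where $C_q$ depends only on $q$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:all}}
\subsubsection{Starting a Chain with Exact Gradients.}\label{sec:seed}
Put $\beta=\omega/10$. Given a chain from $j$ and a later index $K$, let $f_{\rm ch}$ and $e$ be given by Theorem~\ref{thm:chain} with $R=\beta Z_{j+1}$. We show that~\eqref{eq:chainbound} also holds for a run from the origin, on a $1$-smooth convex function whose minimum value $0$ is attained at a point of norm $4$.

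Add a scalar coordinate and write $x=(t,y)$. Let $b(t)$ equal $3-t$ for $t\le2$ and $(4-t)_+^2/4$ for $t\ge2$. Define
\[
P(x)=b(t)+t-3+f_{\rm ch}(y),\qquad Q(x)=\beta\big((1+\beta)\bar A+\omega/2-t+\ip{e}{y}\big) .
\]
Generate $x_0,\dots,x_K$ by~\eqref{eq:da}. At the \emph{early} indices $i\le j$, assign the values and gradients of the affine function $3-t+Q$. At the \emph{late} indices $k>j$, assign those of $3-t+P=b+f_{\rm ch}$. Count $x_\star=(4,0)$, with zero value and gradient, as a late point too. The $y$-part of $z_{j+1}$ is $-Re$, so the value assigned to $x_K$ obeys~\eqref{eq:chainbound}.

It remains to check~\eqref{eq:interp} with $L=1$. It holds within each group. Between the groups we may drop the common affine term $3-t$. Since $b'\le0$, condition~\eqref{eq:sep} shows that late points have $t\ge(1+\beta)\bar A+\omega$. They also have $\ip{e}{y}\le0$. Early points are $x_i=A_i(1+\beta,-\beta e)$. Hence
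\[
Q(x_k)\le-5\beta^2\ \ (k\text{ late}),\qquad Q(x_i)\ge4\beta^2\ \ (i\text{ early}) .
\]
As $P\ge0$ is $\frac12$-smooth, $\|\nabla P\|^2\le P$. This gives one of the two required inequalities:
\[
\tfrac12\|\nabla P(x_k)-\nabla Q\|^2\le\|\nabla P(x_k)\|^2+2\beta^2\le P(x_k)-Q(x_k) .
\]
For the other, note that early points have $t\le2$ and $\|y\|\le\beta$. So $P(x_i)\le\beta^2/4$ and $\|\nabla P(x_i)-\nabla Q\|^2\le\beta^2+(3\beta/2)^2$. Applying~\eqref{eq:interp} to $P$ with $L=\frac12$ gives
\begin{align*}
P(x_k)+\ip{\nabla P(x_k)}{x_i-x_k}+\tfrac12\|\nabla P(x_k)-\nabla Q\|^2
&\le P(x_i)+\|\nabla P(x_i)-\nabla Q\|^2\\
&\le\tfrac72\beta^2\le Q(x_i) .
\end{align*}
The interpolation theorem now provides the desired function.

\subsubsection{Combining the Two Alternatives.}
Apply Proposition~\ref{prop:blocks} with $\tau_0=j$. Choose a positive integer $m=O_q(\log(2N/\omega))$ with
\[
\frac{256^m\omega^4}{3200(M+12)}\ge16N .
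\]
Let $n'=\min\{n,m\}$ and $J=\{\tau_0,\dots,\tau_{n'}\}$. Each step $i<j$ has $\lambda_i\le\Sigma_i$, because $h_i\le1$. Together with $N\le M$ and Proposition~\ref{prop:blocks}(a), this makes every $k\le\tau_{n'+1}$ tame with $S=(m+2)M$. Proposition~\ref{prop:few} gives one instance on which all these iterates have gap at least $1/(4096(m+2)^3M)$.

Any remaining index $K$ lies in $(\tau_i,\tau_{i+1}]$ for some $i>m$. Concatenating the chains of the first $i$ blocks gives gain at least $16^m$. By~\eqref{eq:sep}, both $\sigma_K$ and $\Sigma_K$ are at most $Z_{j+1}/\omega$. Also $Z_K-Z_{\tau_i+1}\le M\Sigma_K$. Section~\ref{sec:seed} therefore gives an instance whose gap at $x_K$ is at least
\[
\frac{256^m\beta^2\omega^2}{32(M+12)}\ge16N .
\]
Scale this instance by $1/(4\sqrt N)$. Its gap at $x_K$ is then at least $1$, and it has a minimizer of squared norm $1/N$.

Add these at most $N$ instances and the first one, each in its own variables. The sum has a minimizer of squared norm at most $2$, and every iterate has gap at least $1/(4096(m+2)^3M)$. Scaling by $1/\sqrt2$ completes the proof.\qed

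\subsection{Proof of Theorems~\ref{thm:intro1} and~\ref{thm:intro2}(i)}
Choose $q$ with $1/q\le p+\eta/2$, so that powers of $\log N$ can be absorbed into $N^{\eta/2}$.

\subsubsection{Verification of Separation.}
The hypothesis of Theorem~\ref{thm:intro2}(i) is exactly~\eqref{eq:sep} with $j=0$.

Now suppose every $c_k\ge1$. Then $A_{k+1}\ge A_k+h_k$ and $\sigma_k$ is nonincreasing. If $A_N>1$, some $j$ has $A_j\le1$ and $A_{j+1}\ge A_j+1/N$, and the method is $(1/N)$-separated at $j$. If $A_N\le1$, then every $h_k\le1$. Proposition~\ref{prop:few} with $J=\emptyset$, $m=1$, and $S=N$ then bounds the gap of every iterate below by $1/(4096N)$.

In all cases, the claimed bounds hold for the best iterate.

\subsubsection{Passing to Arbitrary Output Rules.}
We use the standard device of hiding the minimizer in a direction that no gradient reveals. Apply the best-iterate bound to the stepsizes $h_k/2$, which at worst halves $\omega$, and then halve the resulting function. This gives a $\frac12$-smooth $f$ with $f(x_\star)=\min f=0$ and $\|x_\star\|\le1$. On it, the original method has $f_k:=f(x_k)\ge2E$ for all $k$, where $E\le1$ has the claimed order.

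Write $g_k=\nabla f(x_k)$. Since $\|g_k\|^2\le f_k$, we have $f_k-\frac12\|g_k\|^2\ge E$. Define
\[
H_\pm(y,t)=\max\Big\{0,\ E(1\mp t),\ \max_{k\le N}\big(f_k+\ip{g_k}{y-x_k}+\tfrac12\|g_k\|^2\big)\Big\},
\]
and let $f_\pm(x)=\min_{x'}H_\pm(x')+\frac12\|x-x'\|^2$ be its Moreau envelope, which is $1$-smooth and convex. By~\eqref{eq:interp}, the $k$th affine piece attains the maximum at $(x_k-g_k,0)$. So both $f_+$ and $f_-$ have value $f_k$ and gradient $(g_k,0)$ at $(x_k,0)$. Again by~\eqref{eq:interp}, $f_\pm$ attains its minimum $0$ at $(x_\star,\pm1)$.

The two records coincide, so the output rule returns the same point $(y,t)$ for both functions. But $f_\pm(y,t)\ge E(1\mp t)-E^2/2$, which is at least $E/2$ for one of the signs. Scaling by $1/\sqrt2$ finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:intro2}(ii)}
Choose $q$ as above. If $\sigma_N\ge2Z_N$, take $f(x)=\frac12(1-x)_+^2$ on $\R$. All gradients along the run lie in $[-1,0]$, so $x_N\le1/2$ and the gap is at least $1/8$. Assume from now on that $\sigma_N<2Z_N$.

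Let $\tau_0$ be the last index $k<N$ with $Z_k\le102M\Sigma_k$; the index $0$ qualifies. Apply Proposition~\ref{prop:blocks}, whose part (c) is now available. With $J=\{\tau_0,\dots,\tau_n\}$, every $k\ge\tau_0$ is tame for $S=(n+103)M$. Without any perturbation, Proposition~\ref{prop:few} gives an instance with
\begin{equation}\label{eq:fewblocks}
f(x_N)-\inf f\ge\frac1{4096(n+103)^3M} .
\end{equation}

Next suppose $n\ge2$. Take $f$ and $e$ from Theorem~\ref{thm:chain} for the concatenated chain from $\tau_1$ to $\tau_n$, with $K=N$ and $R=\delta\lambda_{\tau_1}$. The method starts at a minimizer and stays there until step $\tau_1$. Adding $\delta e$ to the gradient at that step gives $z_{\tau_1+1}=-Re$.

Since $h_{\tau_0}\le N^{5/2}$, we have $\lambda_{\tau_0}\le N^{5/2}\Sigma_{\tau_0}$. Parts (a) and (b) of Proposition~\ref{prop:blocks} then give $Z_{\tau_1+1}\le B\lambda_{\tau_1}$, where $B=103M+N^{5/2}+1$. By part (c),
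\[
\Gamma R\ge8^{n-1}\delta Z_{\tau_n+1}/B .
\]
Moreover, $Z_N-Z_{\tau_n+1}\le M\Sigma_{N-1}\le Z_N/102$, because $N-1>\tau_0$. Substituting these bounds and $\sigma_N<2Z_N$ into~\eqref{eq:chainbound} yields
\[
f(x_N)\ge\frac{64^{n-1}\delta^2}{6400B^2} .
\]
This is at least $1$ unless $n=O_q(\log(2N/\delta))$. In that case, and when $n<2$, the bound~\eqref{eq:fewblocks} proves the claim.\qed

\appendix
\section{Deferred Proofs}
The argument below follows the strategy of Jeong and Hong~\cite{JH}: an inequality for splitting one interval, tight at the silver proportions when $q=1/p$, is averaged over stepsize thresholds. Taking $q<1/p$ leaves enough slack to absorb the factor $\kappa$ and the square-root terms in~\eqref{eq:gain}.

\subsection{A Splitting Inequality}
Let $\zeta=q\rho^q(\rho-\rho^q)/(\rho-1)$ and $\varphi(x)=x^q-\zeta\log x$. Since $1.9<\rho^q<2$, the ratio $\theta=\zeta/q$ lies in $[1/2,1]$. Minimizing $y/2-\theta\log y$ over $y=x^q$ gives
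\begin{equation}\label{eq:phi}
\varphi(x)\ge\tfrac12x^q+\theta(1-\log2\theta)\ge\tfrac12x^q+0.3 .
\end{equation}

\begin{lemma}\label{lem:split}
For all $A,B,b>0$,
\[
(A+B+b)^q-A^q-B^q\le b^q\Big(\zeta\log\frac{b(A+B+b)}{AB}-12\eps\Big) .
\]
\end{lemma}
\begin{proof}
By homogeneity, take $b=1$. We must show that $\Phi(A,B)=\varphi(A)+\varphi(B)-\varphi(A+B+1)\ge12\eps$. By symmetry assume $A\le B$. Subadditivity and concavity of $x^q$ give
\[
\Phi(A,B)\ge\varphi(A)-\min\{A^q+1,\ q(A+1)B^{q-1}\} .
\]
The right side tends to infinity as $A\to0$ or $A\to\infty$, uniformly in $B\ge A$. For $A$ in a compact interval, it exceeds $1/4$ when $B$ is large, by~\eqref{eq:phi}. So either $\inf\Phi\ge1/4\ge12\eps$, or the infimum is attained at a critical point.

At a critical point, $\varphi'(A)=\varphi'(B)=\varphi'(A+B+1)$. As $\varphi''$ has exactly one zero, $\varphi'$ takes each value at most twice. Hence $A=B$. The derivative of $\Phi(A,A)$ has the sign of
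\[
q\,\frac{A^{q-1}-(2A+1)^{q-1}}{A^{-1}-(2A+1)^{-1}}-\zeta .
\]
The fraction is the slope of the strictly concave function $t^{1-q}$ over $[1/(2A+1),1/A]$, so it increases strictly with $A$. Because $2\rho+1=\rho^2$, the expression vanishes at $A=\rho$. The minimum is therefore $\Phi(\rho,\rho)=2\rho^q-\rho^{2q}\ge12\eps$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}
Dividing all $\lambda_i$ and $\sigma_i$ by $\Sigma_k$ changes neither stepsizes nor gains, so assume $\Sigma_k=1$. Set $\vartheta=C_1N^{1/q}$ and $M=C_2\vartheta$. Here $C_2\ge1$ is an absolute constant fixed at the end. The constant $C_1$ is then taken large in terms of $q$, in particular so that $101M\le\vartheta^{3/2}$ and $M\ge100a^2N^{5/4}$.

Call a step $t\in(t_0,k]$ \emph{long} if $\lambda_t\ge a$. Such a step has $\sigma_t\le1$ and $h_t\ge a$, so any set $T$ of long steps forms a chain from $t_0$. List the masses of the steps in $(t_0,k]$ in order. Insert an extra mass $a\sqrt{\lambda_t}$ just before each long step $t$, and an extra mass $\vartheta$ at the end. Deleting the steps of $T$ cuts this list into pieces with positive total masses $W_0,\dots,W_{|T|}$. Define
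\[
E(T)=\log\frac{16}{\vartheta}+\sum_i\log W_i-\sum_{t\in T}\log\frac{\lambda_t}{\kappa},\qquad\Psi(T)=\sum_iW_i^q .
\]
The piece before the $i$th checkpoint has mass at least $s_i+a\sqrt{\lambda_{t_i}\sigma_{t_i}}$, and the last piece has mass at least $\vartheta$. So the gain of $T$ is at least $16e^{-E(T)}$. Suppose for contradiction that every gain is below $16$. Then $E(T)\ge0$ for all $T$.

Let $T_0$ contain all long steps. Each has $\lambda_t\le\vartheta^{3/2}$, so $\sqrt{\lambda_t}\le\min\{\lambda_t,\vartheta\}^{3/4}$. Young's inequality gives $(a\sqrt{\lambda_t})^q\le\eps\min\{\lambda_t,\vartheta\}^q+O_q(1)$. The other steps have mass below $a$. By subadditivity, for $C_1$ large,
\begin{equation}\label{eq:leaves}
\Psi(T_0)\le2\vartheta^q+\eps\sum_{t\in T_0}\min\{\lambda_t,\vartheta\}^q .
\end{equation}

Remove from $T_0$ the steps of mass at most $\vartheta$, one at a time, in order of their masses $b_1\le\dots\le b_l$. Let $T_1,\dots,T_l$ be the resulting sets and $E_j=E(T_j)$. The $j$th removal merges two pieces of masses $A$ and $B$ into one of mass $A+B+b_j$, so
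\[
E_j-E_{j-1}=\log\frac{b_j(A+B+b_j)}{\kappa AB} .
\]
Since $\zeta\log\kappa\le11\eps$, Lemma~\ref{lem:split} gives
\[
\Psi(T_j)-\Psi(T_{j-1})\le\zeta b_j^q(E_j-E_{j-1})-\eps b_j^q .
\]
The $E_j$ are nonnegative and the $b_j$ are nondecreasing. Summation by parts therefore gives $\sum_jb_j^q(E_j-E_{j-1})\le\vartheta^qE_l$. With $r=|T_l|$, inequality~\eqref{eq:leaves} now yields
\[
\Psi(T_l)\le\vartheta^q(2+\eps r+\zeta E_l) .
\]

Let $\vartheta y_0,\dots,\vartheta y_r$ be the masses of the pieces of $T_l$. Expanding $E_l$ turns the last bound into
\[
\sum_{i=0}^r\varphi(y_i)+\zeta\sum_{t\in T_l}\log\frac{\lambda_t}{\vartheta}\le2+\log16+12\eps r\le5+0.12\,r .
\]
By~\eqref{eq:phi} and $\zeta\ge3/8$,
\[
0.18\,r+\frac12\sum_{i=0}^ry_i^q+\frac38\sum_{t\in T_l}\log\frac{\lambda_t}{\vartheta}\le5 .
\]
Every term on the left is nonnegative. Thus $r$, each $y_i$, and each $\lambda_t/\vartheta$ with $t\in T_l$ are bounded by absolute constants. The total mass of $(t_0,k]$ is then at most $C_2\vartheta=M$ for a suitable absolute constant $C_2$, contradicting the hypothesis.\qed

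\end{document}
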